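\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Finite-width expansions to all orders\\ without Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide neural network forgets the distribution of its hidden weights, while a finite one remembers it. We prove that the output law of a multilayer perceptron with independent non-Gaussian weights has an asymptotic expansion to every order in the inverse square roots of the widths. The expansion holds in polynomially weighted total variation, on any finite dataset, whether or not the limiting kernels are invertible. If the weights have an absolutely continuous component, the activation can be any measurable function of polynomial growth. For ReLU, tanh and other standard activations with nondegenerate Gaussian biases, the weights can have any centered law with finite moments, even the uniform law on $\{-1,1\}$. We also bound all cumulants and derive the layer recursions for the leading corrections, which contain two couplings absent from the Gaussian theory.
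\end{abstract}

\section{Overture}

A long random walk looks Gaussian whatever its steps may be. The steps reappear in the corrections: skewness first, then kurtosis, and so on down the Edgeworth series. If the steps lie on a lattice, arithmetic intervenes and the smooth series fails altogether.

Wide neural networks have their own central limit theorem~\cite{Neal,HaninGP}. Yaida~\cite{Yaida} found its leading correction for Gaussian weights: at width $n$, the covariance and the fourth cumulant receive contributions of order $1/n$ that obey closed recursions in depth, and all remaining effects are $O(1/n^2)$. The later extensions to all orders~\cite{Hanin,CelliE} rest on the same fact as his derivation. A layer with Gaussian weights is exactly Gaussian once the layer below is given. Uniform, truncated and binary weights do not have this property.

Here we prove the expansion to all orders without it. The hardest case is that of discrete weights. Given the layer below, the weighted sum entering a neuron then takes finitely many values, and Cram\'er's condition fails. We show that the network repairs this by itself. Each layer passes a Cram\'er condition to the next on a polynomially large range of frequencies, and the nondegeneracy of a tangent kernel controls the finer scales.

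Section~\ref{setup} fixes the model and states the theorem. Section~\ref{flow} derives the flow equations, and Section~\ref{examples} tries them on examples, including a network outside our hypotheses that has no expansion. Section~\ref{bayes} treats posteriors and Section~\ref{end} lists what remains open. The analytic estimates are proved in the appendices.

\section{Infinity, and what it forgets}\label{setup}

\subsection{The Gaussian limit}

Fix a depth $L\ge2$, an output dimension $k=n_L$, and arbitrary inputs $x_1,\dots,x_N\in\R^{n_0}$. The hidden widths satisfy $n\le n_1,\dots,n_{L-1}\le\Lambda n$, with $\Lambda\geq2$ fixed and $n\to\infty$. Put $h_\ell=n_\ell^{-1/2}$ and $h=(h_1,\dots,h_{L-1})$. We collect the preactivations of a neuron on all inputs into a vector $z_i^{(\ell)}=(z^{(\ell)}_{i;\alpha})_{\alpha\le N}$:
\begin{equation}
z^{(1)}_{i;\alpha}=b_i^{(1)}+\frac1{\sqrt{n_0}}\sum_{j=1}^{n_0}w^{(1)}_{ij}x_{j;\alpha},\qquad
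z_i^{(\ell+1)}=b_i^{(\ell+1)}\one+h_\ell\sum_{j=1}^{n_\ell}w_{ij}^{(\ell+1)}\sigma(z_j^{(\ell)}).
\end{equation}
Here $\one=(1,\dots,1)$, and $\sigma$ is a Borel function of at most polynomial growth, applied coordinatewise. All parameters are independent. The biases are centered Gaussians of variance $C_b^{(\ell)}\ge0$. The weights of layer $\ell$ are copies of a centered, nonconstant variable $w^{(\ell)}$ with all moments finite, whose cumulants we denote by $\lambda_r^{(\ell)}$. The output is $Z=(z_1^{(L)},\dots,z_k^{(L)})$.

Let $\nu_1$ be the law of $z_1^{(1)}$, and write $\av f_\ell=\int f\,d\nu_\ell$, where recursively
\begin{equation}\label{K}\tag{K}
\nu_{\ell+1}=\mathcal N(0,K^{(\ell+1)}),\qquad
K^{(\ell+1)}=C_b^{(\ell+1)}\one\one^{\top}+\lambda_2^{(\ell+1)}\av{\sigma\sigma^{\top}}_\ell .
\end{equation}
The infinite-width law of $Z$ is $\nu_L^{\otimes k}$. The kernels may be singular, so we keep track of the subspaces
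\[
F_\ell=\operatorname{range}\av{\sigma\sigma^\top}_\ell,\qquad
E_{\ell+1}=\operatorname{range}K^{(\ell+1)}=F_\ell+\R\,C_b^{(\ell+1)}\one .
\]
The space $F_\ell$ is the span of the support of $\sigma(z)$ for $z\sim\nu_\ell$.

\subsection{What finite widths remember}

Call $\sigma$ \emph{piecewise smooth} if it is continuous, and is $C^2$ outside a finite set of \emph{kinks} with $\sigma'$ and $\sigma''$ of polynomial growth. We set $\sigma'=0$ at the kinks. We need any \emph{one} of the following hypotheses.
\begin{itemize}
\item[(H1)] For $2\le\ell\le L$, the law of $w^{(\ell)}$ has a nonzero absolutely continuous component.
\item[(H2)] $\sigma$ is piecewise smooth, the translates $\sigma'(\cdot+a)$, $a\in\R$, are linearly independent as functions defined almost everywhere, and $C_b^{(\ell)}>0$ for $\ell<L$.
\item[(H3)] $\sigma$ is piecewise smooth, $\sigma(0)=0$, and $w^{(1)}$ is Gaussian.
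\end{itemize}
Hypothesis (H1) asks nothing more of the activation, and (H2) asks nothing more of the weights. The independence in (H2) holds whenever $\sigma'$ has bounded variation on $\R$ and is not almost everywhere constant. Indeed, its distributional derivative is then a nonzero finite measure, whose Fourier transform is nonzero on some interval. A relation $\sum_ac_a\sigma'(\cdot+a)=0$ forces $\sum_ac_ae^{ia\theta}$ to vanish on that interval, so all $c_a=0$. This covers ReLU, leaky ReLU, tanh, hard tanh, sigmoid, softplus, ELU, GELU and SiLU.

For a signed measure $\rho$, let $\|\rho\|_p=\int(1+|z|)^p\,d|\rho|(z)$. Thus $\|\cdot\|_0$ is the total variation norm. Write $\kappa_m$ for the joint cumulant of $z^{(L)}_{i_1;\alpha_1},\dots,z^{(L)}_{i_m;\alpha_m}$, and $\delta_{i_1\dots i_m}$ for the indicator that all the neuron indices agree.

\begin{theorem}\label{main}
Assume (H1), (H2) or (H3).
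\begin{enumerate}
\item[(i)] There are polynomials $H_\beta$ on $\R^{kN}$, indexed by $\beta\in\mathbb N_0^{L-1}$ and independent of the widths, with $H_0=1$, such that for all integers $J,p\ge0$
\begin{equation}\label{ALL}\tag{ALL}
\Big\|\law(Z)-\sum_{|\beta|\le J}h^\beta H_\beta\,\nu_L^{\otimes k}\Big\|_p=O\big(n^{-(J+1)/2}\big).
\end{equation}
They are computed by Equation~\eqref{LAW} below.
\item[(ii)] For every $m\ge2$, even or odd, $\kappa_m=O(n^{1-m/2})$.
\item[(iii)] Let $S,T,U,V$ solve the recursions \eqref{RS}--\eqref{RV} below. Up to errors $O(n^{-3/2})$,
\begin{align*}
\kappa_2&=\delta_{i_1i_2}\big(K^{(L)}+S^{(L)}\big)_{\alpha_1\alpha_2},\qquad
\kappa_3=\delta_{i_1i_2i_3}T^{(L)}_{\alpha_1\alpha_2\alpha_3},\\
\kappa_4&=\delta_{i_1i_2i_3i_4}U^{(L)}_{\alpha_1\alpha_2\alpha_3\alpha_4}
+\Big[\delta_{i_1i_2}\delta_{i_3i_4}V^{(L)}_{(\alpha_1\alpha_2)(\alpha_3\alpha_4)}+\text{the two other pairings}\Big].
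\end{align*}
\end{enumerate}
If $w^{(2)},\dots,w^{(L)}$ are symmetric, then only integer powers of the $1/n_\ell$ occur in \eqref{ALL}, and the errors in (iii) are $O(n^{-2})$.
\end{theorem}

Constants may depend on everything except the hidden widths. Gaussian weights satisfy (H1). For them $T=U=0$, and (ii) and (iii) contain the theorem of~\cite{Yaida}.

\subsection{Related work}

For Gaussian weights, Hanin~\cite{Hanin} proved the cumulant bounds (ii) and expansions of observables to all orders, assuming a smooth activation or invertible kernels. He also treats input derivatives, which we do not. The Gaussian approximation rate $1/n$ is in~\cite{FHMNP,CP}. The closest results to (i) are those of Celli~\cite{CelliE}, who obtained total variation expansions of every order, and of Nica and Ortmann~\cite{NO}, who obtained the error $O(n^{-2})$ together with recursions. Both assume invertible kernels and a conditionally Gaussian output. Celli remarks that, for Lipschitz activations, her bound allows non-Gaussian hidden weights if the last layer stays Gaussian. Her coefficients are moments of the random finite-width covariance, so this does not expand the effect of those weights in powers of the width.

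When no layer is Gaussian, the limit theorem is due to Hanin~\cite{HaninGP}, and quantitative versions appear in~\cite{BR,CelliW,GKR}. In particular, \cite{CelliW} gives the rate $n^{-1/2}$ in convex distance for Lipschitz activations. These bound the distance to the leading term of \eqref{ALL}. Caesar~\cite{Caesar} notes that the kurtosis of the weights contributes at order $1/n$ near the edge of chaos. That activations lie in the range of a possibly singular kernel is used for shallow networks in~\cite{WAG}.

Our tools have several ancestors. The Fourier analysis of independent sums and the splitting of an absolutely continuous component are classical~\cite{BRao,BCP1}. That generic coefficients or empirical laws can stand in for Cram\'er's condition is familiar from~\cite{Hall,KS,AP}. Passing from smoothed estimates to total variation through a nondegenerate gradient is a standard idea of Malliavin calculus~\cite{BCP2}. The work here is to make these properties reproduce themselves through dependent, nonlinear layers.

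\section{Moment flow}\label{flow}

We write $X=O_*(a_n)$ if $\|X\|_{L^q}=O(a_n)$ for every finite $q$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. By Markov's inequality, $X=O_*(n^{-a})$ implies $|X|\le n^{-a'}$ w.o.p.\ for each $a'<a$.

Let $\mathcal F_\ell$ be generated by the parameters of the first $\ell$ layers. Given $\mathcal F_{\ell-1}$, the neurons of layer $\ell$ are i.i.d.\ with a random law $\mu_\ell$, and $\mu_1=\nu_1$. The Marcinkiewicz--Zygmund inequality, applied conditionally in each layer, gives $z_i^{(\ell)}=O_*(1)$. Hence $\|\mu_\ell\|_p=O_*(1)$ for all $p$.

\subsection{One layer at a time}

For Gaussian weights, $\mu_{\ell+1}$ is a function of the empirical second moment of layer $\ell$. We replace that moment by a longer list. For an integer $R$, let
\[
Y(z)=\big(\sigma(z)^{\otimes r}\big)_{2\le r\le R},\qquad
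M^{(\ell)}=\frac1{n_\ell}\sum_jY(z_j^{(\ell)}),\qquad \bar M^{(\ell)}=\av Y_\ell .
\]
Let $M=(M_2,\dots,M_R)$ be a list of symmetric tensors over $F_\ell$ close to $\bar M^{(\ell)}$. Define a signed measure $P_{\ell+1}(h_\ell,M)$ of mass one by its Fourier transform
\begin{equation}\label{EDGE}\tag{EDGE}
e^{-\frac12t^\top(C_b\one\one^\top+\lambda_2M_2)t}
\left[\exp\sum_{r=3}^R\frac{\lambda_rh_\ell^{r-2}}{r!}\,M_r\cdot(it)^{\otimes r}\right]_{R-2}.
\end{equation}
Here $C_b$ and $\lambda_r$ belong to layer $\ell+1$, and $[\,\cdot\,]_j$ denotes the Taylor polynomial of degree $j$ in $h_\ell$. This measure is a polynomial times a nondegenerate Gaussian on $E_{\ell+1}$, and $P_{\ell+1}(0,\bar M^{(\ell)})=\nu_{\ell+1}$.

To define $P_{\ell+1}$ on all lists of symmetric tensors over $\R^N$, replace $M$ by
\[
M^\flat=\bar M^{(\ell)}+\zeta(M)\,\Pi(M-\bar M^{(\ell)}).
\]
Here $\Pi$ is the orthogonal projection onto tensors over $F_\ell$, and $\zeta$ is a smooth cutoff of small support that equals one near $\bar M^{(\ell)}$. Then $P_{\ell+1}$ is smooth in $(h_\ell,M)$ for $|h_\ell|\le1$, and it and all its derivatives are bounded in every norm $\|\cdot\|_p$. Set $P_1=\nu_1$.

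Let $g_\varepsilon$ be the centered Gaussian on $F_\ell$ with covariance $\varepsilon^2I$. We take
\[
\varepsilon=0\ \text{ under (H1)},\qquad \varepsilon=n^{-B}\ \text{ under (H2) or (H3)}.
\]
If several hypotheses hold, we fix one of them. A \emph{test function} is $f=\psi(\sigma)$ under (H1), and $f=\psi(\sigma,\sigma')$ under (H2) or (H3), where $\psi$ is $C^1$ with a gradient of polynomial growth.

\begin{proposition}\label{layer}
Let $1\le\ell<L$, $A\ge1$, $R\ge4A+N+3$, $B\ge2A$ and $p\ge0$, and let $f$ be a test function. Then:
\begin{enumerate}
\item[(a)] $n_\ell^{-1}\sum_jf(z_j^{(\ell)})=\av f_\ell+O_*(n^{-1/2})$, and w.o.p.\ $\sigma(z_j^{(\ell)})\in F_\ell$ for all $j$;
\item[(b)] $\|\mu_{\ell+1}*g_\varepsilon-P_{\ell+1}(h_\ell,M^{(\ell)})\|_p=O_*(n^{-A})$;
\item[(c)] $\mu_{\ell+1}(f)=P_{\ell+1}(h_\ell,M^{(\ell)})(f)+O_*(n^{-A})$.
\end{enumerate}
\end{proposition}

For discrete weights the blur $g_\varepsilon$ is needed in (b), since $\mu_{\ell+1}$ can be singular. It can be removed after averaging over the hidden layers.

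\begin{proposition}\label{blur}
Under (H2) or (H3), for all $A$ and $p$ and all sufficiently large $B$,
\[
\|\law(Z)-\law(Z)*g_\varepsilon^{\otimes k}\|_p=O(n^{-A}).
\]
\end{proposition}

These propositions are proved in Appendices~\ref{applayer} and~\ref{appblur}. We now deduce parts (i) and (iii) of Theorem~\ref{main}. Part (ii) is proved in Appendix~\ref{appcum}.

\subsection{The flow equation to all orders}\label{allorders}

It suffices to treat $J\ge1$. Put $A=(J+1)/2$ and fix $R\ge4A+N+3$. Call $\Psi(h,M)$ \emph{regular} if it is a smooth function into the Banach space of measures with norm $\|\cdot\|_p$, bounded together with each derivative for $h\in[-1,1]^{L-1}$. The function $\Psi_L(h,M)=P_L(h_{L-1},M)^{\otimes k}$ is regular. We have $\law(Z)=\E\mu_L^{\otimes k}$, and $\|\cdot\|_p$ is submultiplicative under tensor products. Propositions~\ref{layer}(b) and~\ref{blur} therefore give
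\begin{equation}\label{top}
\|\law(Z)-\E\Psi_L(h,M^{(L-1)})\|_p=O(n^{-A}).
\end{equation}

Let $c_q=c_q^{(\ell)}(h_{\ell-1},M)$ be the $q$-th cumulant tensor of $Y$ under $P_\ell(h_{\ell-1},M)$, defined as the usual polynomial in the moments. Set
\begin{equation}\label{FLOW}\tag{FLOW}
(\mathcal T_\ell\Psi)(h,M)=\left[\exp\sum_{q\ge2}\frac{h_\ell^{2q-2}}{q!}\,c_q\cdot\partial_{M'}^{\,q}\right]_J\Psi(h,M')\Bigg|_{M'=c_1}.
\end{equation}
This operator preserves regularity, and $\mathcal T_1\Psi$ does not depend on $M$.

Given $\mathcal F_{\ell-1}$, the list $M^{(\ell)}$ is an average of $n_\ell$ independent copies of $Y(z)$ with $z\sim\mu_\ell$. By Proposition~\ref{layer}(c), their cumulants are $c_q^{(\ell)}(h_{\ell-1},M^{(\ell-1)})+O_*(n^{-A})$, with no error when $\ell=1$. The expansion for averages in Lemma~\ref{avg} now gives, for regular $\Psi$,
\[
\E\Psi(h,M^{(\ell)})=\E(\mathcal T_\ell\Psi)(h,M^{(\ell-1)})+O(n^{-A}).
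\]
Starting from \eqref{top} and descending through the layers, we obtain
\begin{equation}\label{LAW}\tag{LAW}
\law(Z)=(\mathcal T_1\mathcal T_2\cdots\mathcal T_{L-1}\Psi_L)(h)+O\big(n^{-(J+1)/2}\big)\quad\text{in }\|\cdot\|_p .
\end{equation}

Expand the smooth function on the right at $h=0$. Since $c_1^{(\ell)}(0,\bar M^{(\ell-1)})=\bar M^{(\ell)}$, each Taylor coefficient is a finite linear combination of derivatives of $\Psi_L$ at $(0,\bar M^{(L-1)})$. By \eqref{EDGE}, each such derivative is a polynomial times $\nu_L^{\otimes k}$. This proves \eqref{ALL}.

The coefficients do not depend on the choice of $J$ and $R$. Indeed, the admissible directions of $h$ become dense in an open cone, so a polynomial in $h$ of degree at most $J$ that is $O(n^{-(J+1)/2})$ must vanish. Finally, if $w^{(\ell+1)}$ is symmetric, then \eqref{EDGE} is even in $h_\ell$. So is the bracket in \eqref{FLOW}, and hence only even powers of $h_\ell$ occur.\qed

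\subsection{Four running couplings}

For a tensor $X$ of order $r$ over $E_\ell$, put $D_X=X\cdot\partial^r/r!$. Inside $\av\cdot_\ell$ with $\ell\ge2$, derivatives are moved onto the Gaussian density on $E_\ell$ by integration by parts, so $\sigma$ need not be differentiable. Start from $S^{(1)}=T^{(1)}=U^{(1)}=V^{(1)}=0$. From the couplings of layer $\ell$, form
\[
\mathcal A_\ell=D_S+D_T+D_U+\tfrac12(D_S+D_T)^2+\tfrac18V\cdot\partial^4 .
\]
With $\lambda_r=\lambda_r^{(\ell+1)}$, the recursions are
\begin{align}
S^{(\ell+1)}&=\lambda_2\av{\mathcal A_\ell\,\sigma^{\otimes2}}_\ell,\label{RS}\tag{RS}\\
T^{(\ell+1)}&=\frac{\lambda_3}{\sqrt{n_\ell}}\av{(1+D_S+D_T)\,\sigma^{\otimes3}}_\ell,\label{RT}\tag{RT}\\
U^{(\ell+1)}&=\frac{\lambda_4}{n_\ell}\av{\sigma^{\otimes4}}_\ell,\label{RU}\tag{RU}\\
V^{(\ell+1)}&=\frac{\lambda_2^2}{n_\ell}\Big[\av{\sigma^{\otimes4}}_\ell-\av{\sigma^{\otimes2}}_\ell^{\otimes2}\Big]\notag\\
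&\quad+\frac{\lambda_2^2}4\sum_{\gamma_1,\dots,\gamma_4}V^{(\ell)}_{(\gamma_1\gamma_2)(\gamma_3\gamma_4)}
\av{\partial_{\gamma_1}\partial_{\gamma_2}\sigma^{\otimes2}}_\ell\otimes\av{\partial_{\gamma_3}\partial_{\gamma_4}\sigma^{\otimes2}}_\ell .\label{RV}\tag{RV}
\end{align}
They produce tensors over $F_\ell\subseteq E_{\ell+1}$, so each step is well defined. The couplings $S,T$ are $O(n^{-1/2})$, and $U,V$ are $O(n^{-1})$. The last equation is Yaida's vertex recursion, with the width absorbed into $V$. The couplings $T$ and $U$ are new, and both feed into $S$.

To prove (iii), write $\approx$ for equality up to $O(n^{-3/2})$. For $\ell\ge2$, put $M=(M^{(\ell-1)})^\flat$, which equals $M^{(\ell-1)}$ w.o.p., and define
\[
\mathsf S=\lambda_2^{(\ell)}(M_2-\bar M_2^{(\ell-1)}),\qquad
\mathsf T=\lambda_3^{(\ell)}h_{\ell-1}M_3,\qquad
\mathsf U=\lambda_4^{(\ell)}h_{\ell-1}^2M_4 .
\]
For $\ell=1$ set all three to zero. We show by induction that
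\begin{equation}\label{ind}
\E\mathsf S\approx S^{(\ell)},\quad \E\mathsf T\approx T^{(\ell)},\quad \E\mathsf U\approx U^{(\ell)},\quad \Cov(\mathsf S,\mathsf S)\approx V^{(\ell)} .
\end{equation}
Proposition~\ref{layer}(a) gives $\mathsf S,\mathsf T=O_*(n^{-1/2})$ and $\mathsf T-\E\mathsf T=O_*(n^{-1})$. Expanding \eqref{EDGE} and using Proposition~\ref{layer}(c), we get
\begin{equation}\label{second}
\mu_\ell(f)=\av{\big(1+D_{\mathsf S}+D_{\mathsf T}+D_{\mathsf U}+\tfrac12(D_{\mathsf S}+D_{\mathsf T})^2\big)f}_\ell+O_*(n^{-3/2})
\end{equation}
for test functions $f$. By \eqref{ind}, $\E(D_{\mathsf S}+D_{\mathsf T})^2\approx(D_S+D_T)^2+\frac14V\cdot\partial^4$. Thus $\E\mu_\ell(f)\approx\av{(1+\mathcal A_\ell)f}_\ell$. Taking $f=\sigma^{\otimes r}$ for $r=2,3,4$ gives the first three relations of \eqref{ind} in layer $\ell+1$. For the fourth, use
\[
\Cov(M_2^{(\ell)})=n_\ell^{-1}\,\E\Cov_{\mu_\ell}(\sigma^{\otimes2})+\Cov\big(\mu_\ell(\sigma^{\otimes2})\big).
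\]
By \eqref{second}, $\mu_\ell(\sigma^{\otimes2})$ equals a deterministic tensor plus $\av{D_{\mathsf S}\sigma^{\otimes2}}_\ell+O_*(n^{-1})$. The two terms therefore give the two lines of \eqref{RV}, which closes the induction.

Given $\mathcal F_{L-1}$, the output neurons are independent and centered, with cumulant tensors
\begin{equation}\label{condcum}
\delta_{r2}\,C_b^{(L)}\one\one^\top+\lambda_r^{(L)}h_{L-1}^{r-2}M_r^{(L-1)},\qquad r\ge2 .
\end{equation}
The law of total cumulance \eqref{total} turns \eqref{ind} into (iii).

Expanding $P_L^{\otimes k}$ in \eqref{top} in the same way gives the beginning of \eqref{ALL} explicitly. Let $\mathbf D_X$ be the sum over the output neurons of $D_X$ acting on each, and let $\av\cdot$ denote integration against $\nu_L^{\otimes k}$. Uniformly over Borel functions with $|f(z)|\le(1+|z|)^p$,
\begin{gather}
\E f(Z)=\av{(1+\mathbf A)f}+O(n^{-3/2}),\label{OUT}\tag{OUT}\\
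\mathbf A=\mathbf D_S+\mathbf D_T+\mathbf D_U+\tfrac12(\mathbf D_S+\mathbf D_T)^2
+\tfrac18\sum_{i,j}\sum_{\gamma_1,\dots,\gamma_4}V_{(\gamma_1\gamma_2)(\gamma_3\gamma_4)}\partial_{i;\gamma_1}\partial_{i;\gamma_2}\partial_{j;\gamma_3}\partial_{j;\gamma_4},\notag
\end{gather}
with the couplings of layer $L$. For symmetric weights, both sides of (iii) and of \eqref{OUT} have expansions in even powers of $h$, by (i) and by the recursions. They agree through degree two, so the errors are $O(n^{-2})$.\qed

\section{Intermezzo: examples}\label{examples}

\subsection{Binary and skewed ReLU networks}

Take ReLU, one nonzero input, one output, no biases and a Gaussian first layer, so that (H3) holds. Give the other layers a common weight law with $\lambda_2=2$. The variance $K$ of $\nu_\ell$ is the same in every layer, and
\begin{gather*}
\av{\sigma^2}=\frac K2,\qquad\av{\sigma^3}=\frac{2K^{3/2}}{\sqrt{2\pi}},\qquad \av{\sigma^4}=\frac{3K^2}2,\\
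\av{\partial^2\sigma^2}=1,\qquad\av{\partial^3\sigma^2}=\frac2{\sqrt{2\pi K}},\qquad\av{\partial^4\sigma^2}=0 .
\end{gather*}
For weights $\pm\sqrt2$ we have $\lambda_4=-8$. The recursions give $S=T=0$, $U^{(L)}=-12K^2/n_{L-1}$ and $V^{(L)}=5K^2\sum_{\ell=1}^{L-1}1/n_\ell$. Up to $O(n^{-2})$ in total variation, the output law is
\[
\left[1+\left(\frac58\sum_{\ell=1}^{L-1}\frac1{n_\ell}-\frac1{2n_{L-1}}\right)\left(\frac{z^4}{K^2}-\frac{6z^2}K+3\right)\right]\mathcal N(0,K)(dz).
\]
At this order only the last layer reveals that the weights are binary. Skewness behaves differently, since \eqref{RS} and \eqref{RT} give
\[
\E Z^2=K\left(1+\frac{2\lambda_3}{3\pi}\sum_{\ell=1}^{L-2}\frac1{\sqrt{n_\ell}}\right)+O(n^{-1}).
\]
The kernel itself is corrected at order $n^{-1/2}$, and the correction accumulates with depth.

\subsection{A network with no expansion}

Some hypothesis of the kind (H1)--(H3) is necessary, even for the two-point function. Take $\sigma(z)=\max(-1,\min(z,1))$, $L=3$, $k=n_0=1$, $x=1$, no biases, and weights $\pm1$ in all layers. Let $n_1=n$, and let $X_n$ be a sum of $n$ independent signs. Then
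\[
\E Z^2=1-\E(1-X_n^2/n)_+ .
\]
Let $\phi$ be the standard normal density. By Stirling's formula, uniformly over attainable $u\in[-1,1]$,
\[
\Prob(X_n=u\sqrt n)=2n^{-1/2}\phi(u)\big(1+a(u)/n+O(n^{-2})\big)
\]
for a fixed polynomial $a$. The leading term gives a Riemann sum of mesh $2/\sqrt n$ for $G(u)=(1-u^2)\phi(u)$, and $G'(1)-G'(-1)=-4\phi(1)$.

For $n=j^2$ this sum is the trapezoidal rule on $[-1,1]$, with error $-4\phi(1)/(3n)+o(1/n)$. For $n=j^2+1$ it is the midpoint rule on $[-j/\sqrt n,j/\sqrt n]$, with error $2\phi(1)/(3n)+o(1/n)$. The omitted end intervals contribute $O(n^{-2})$. The term containing $a$ contributes $n^{-1}\int_{-1}^1aG+o(1/n)$ in both cases.

Consequently $n(\E Z^2-K^{(3)})$ has two finite subsequential limits that differ by $2\phi(1)$, and no self-energy coefficient exists. By Theorem~\ref{main} under (H2), hidden biases of any positive variance restore the entire expansion.

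\section{Posteriors}\label{bayes}

Let the dataset contain both training and test inputs. Let $\mathcal L\ge0$ be a bounded Borel likelihood with $\av{\mathcal L}>0$, as in regression with Gaussian noise or in softmax classification. The posterior law of the outputs is $\mathcal L\cdot\law(Z)/\E\mathcal L(Z)$. Multiplication by $\mathcal L$ is bounded in each $\|\cdot\|_p$, and the denominator tends to $\av{\mathcal L}$. Dividing the two series from \eqref{ALL} therefore expands the posterior to all orders in every $\|\cdot\|_p$.

For example, let the weights be symmetric, let $f$ have polynomial growth, and let $\bar f=\av{f\mathcal L}/\av{\mathcal L}$ be its Gaussian-process posterior mean. Equation~\eqref{OUT} gives
\begin{equation}\tag{POST}
\E[f(Z)\mid\text{data}]=\bar f+\frac{\av{\mathbf A[(f-\bar f)\mathcal L]}}{\av{\mathcal L}}+O(n^{-2}).
\end{equation}
This applies to binary priors under (H2). It does not cover conditioning on noiseless targets, which would require pointwise control of a density.

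\section{Horizons}\label{end}

The finite-width expansion survives the loss of Gaussian weights once the empirical covariance is replaced by a finite list of empirical moments. We have kept the depth and the dataset fixed, assumed all moments, and left the constants implicit. It would be useful to know how many moments each order needs, and how the remainder grows with depth and sample size. The lattice example raises a different question: whether fully discrete networks admit an expansion with oscillating coefficients, and how those oscillations flow from layer to layer.

\appendix

\section{Toolbox}\label{tools}

\subsection{Moment inequalities}

Let $X_j$ be independent and centered, and let $q\ge2$. The Marcinkiewicz--Zygmund inequality gives $\|\sum_jX_j\|_{L^q}\le C_q(\sum_j\|X_j\|_{L^q}^2)^{1/2}$. For real $X_j$, Whittle's inequality~\cite{Whittle} gives
\begin{equation}\label{whittle}
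\Big\|\sum_{j,j'}a_{jj'}(X_jX_{j'}-\E X_jX_{j'})\Big\|_{L^q}\le C_q\max_j\|X_j\|_{L^{2q}}^2\Big(\sum_{j,j'}a_{jj'}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{avg}
Let $\bar X$ be the average of $n_\ell$ independent copies of a random vector $X$ with cumulant tensors $c_q$. Let $J\ge1$, and let $\Psi$ be a smooth Banach-valued function with bounded derivatives. Then
\[
\E\Psi(\bar X)=\Big[\exp\sum_{q\ge2}\frac{h_\ell^{2q-2}}{q!}c_q\cdot\partial^q\Big]_J\Psi(c_1)+O\big(h_\ell^{J+1}(1+\E|X|^{J+1})\big),
\]
uniformly in the law of $X$.
\end{lemma}

\begin{proof}
Expand $\Psi$ at $c_1$ to order $J$. The remainder is bounded by a multiple of $\E|\bar X-c_1|^{J+1}\le Ch_\ell^{J+1}\E|X|^{J+1}$. Express the centered moments of $\bar X$ through its cumulants $h_\ell^{2q-2}c_q$, $q\ge2$. This gives exactly the terms of the exponential with at most $J$ derivatives. Since $q\le2q-2$, they include all terms of degree at most $J$ in $h_\ell$. The others are absorbed in the error.
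\end{proof}

\subsection{Cumulants}

The law of total cumulance~\cite{Brillinger} states that
\begin{equation}\label{total}
\kappa(X_1,\dots,X_m)=\sum_\pi\kappa\big(\kappa(X_I\mid\mathcal F):I\in\pi\big),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,m\}$. The Leonov--Shiryaev formula~\cite{LS} states that the joint cumulant of $s$ products of random variables is $\sum_\pi\prod_{I\in\pi}\kappa(X_I)$. There $\pi$ runs over those partitions of the set of all factors whose blocks connect the $s$ products. The next lemma goes back to~\cite{JM}; its counterpart for Gaussian networks is in~\cite{Hanin}.

\begin{lemma}\label{delta}
Let $X=\bar x+O_*(n^{-1/2})$ be a random vector, with $\bar x$ fixed, whose cumulants of each order $q$ are $O(n^{1-q})$. Let $G_1,\dots,G_s$ be smooth functions, bounded together with each derivative uniformly in $n$. Then $\kappa(G_1(X),\dots,G_s(X))=O(n^{1-s})$.
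\end{lemma}

\begin{proof}
The case $s=1$ is immediate. Otherwise, replace each $G_a$ by its Taylor polynomial of degree $2s-1$ at $\bar x$, at a cost $O_*(n^{-s})$. By multilinearity it suffices to treat nonconstant monomials in $X$. A partition $\pi$ in the Leonov--Shiryaev formula contributes $O(n^{-\sum_{I\in\pi}(|I|-1)})$. Connecting $s$ products requires $\sum_{I}(|I|-1)\ge s-1$.
\end{proof}

\section{Crossing a layer}\label{applayer}

\subsection{Geometry of the limit}

In this subsection assume (H2) or (H3). Let $\omega$ be the standard Gaussian vector that generates all the biases and, under (H3), the first-layer weights as well. Its dimension is $O(n)$. Let $\Theta^{(1)}$ be the covariance of the part of $z_1^{(1)}$ generated by $\omega$, and let $E_1$ be its range. Under (H2), $E_1=\R\one$.

For every $\ell$, a vector with law $\nu_\ell$ is the sum of a nondegenerate Gaussian on $E_\ell$ and an independent offset. The offset is zero except for $\ell=1$ under (H2). In particular $\operatorname{supp}\nu_\ell$ is invariant under translation by $E_\ell$.

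Call a coordinate $\alpha$ \emph{live} in layer $\ell$ if it does not vanish identically on $E_\ell$. Under (H2) all coordinates of hidden layers are live. Let $\Omega_\ell$ be the set of points in $\operatorname{supp}\nu_\ell$ with no live coordinate at a kink. It is relatively open and has full measure. Put $\Delta(z)=\operatorname{diag}(\sigma'(z_\alpha))$, and let $\chi$ be the characteristic function of $w^{(\ell+1)}$.

\begin{lemma}\label{geom}
For $1\le\ell<L$, the map $\sigma$ sends $\operatorname{supp}\nu_\ell$ into $F_\ell$, and
\begin{equation}\label{SPAN}\tag{SPAN}
F_\ell=\operatorname{span}\{\Delta(z)v:\ z\in\Omega_\ell,\ v\in E_\ell\}.
\end{equation}
If $F_\ell\ne\{0\}$, then for every $c_0>0$
\begin{equation}\label{cramer}
\sup_{s\in F_\ell,\ |s|\ge c_0}\av{|\chi(s\cdot\sigma)|^2}_\ell<1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\sigma(z)\in F_\ell$ for $\nu_\ell$-almost every $z$, and by continuity on the whole support. Differentiating along $E_\ell$ shows that the span is contained in $F_\ell$. Let $s\in F_\ell$ be orthogonal to the span.

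Under (H2) we have $\one\in E_\ell$. So for each $z$ in the support, $\sum_\alpha s_\alpha\sigma'(z_\alpha+u)=0$ for all but finitely many $u\in\R$. Independence of the translates gives $\sum_{\alpha:z_\alpha=a}s_\alpha=0$ for every $a$, and hence $s\cdot\sigma(z)=0$. Under (H3), the function $s\cdot\sigma$ is locally Lipschitz on $E_\ell=\operatorname{supp}\nu_\ell$, has zero gradient almost everywhere, and vanishes at the origin. Again it vanishes on the support. In both cases $s\perp F_\ell$, so $s=0$. This proves \eqref{SPAN}.

Let $d=\dim F_\ell$, and let $\eta$ be the law of $\sigma(z)$ under $\nu_\ell$. By \eqref{SPAN} there are $z_1,\dots,z_d\in\Omega_\ell$ with $\sum_a\Delta(z_a)E_\ell=F_\ell$. This persists in a neighborhood of $(z_1,\dots,z_d)$, which has positive $\nu_\ell^{\otimes d}$-measure. On that neighborhood, with the offsets fixed, $\sum_a\sigma(z_a)$ is a $C^1$ submersion into $F_\ell$ as a function of the Gaussian parts. Therefore $\eta^{*d}$ has a nonzero absolutely continuous component on $F_\ell$. By the Riemann--Lebesgue lemma and continuity, $\sup_{s\in F_\ell,|s|\ge c}|\hat\eta(s)|<1$ for every $c>0$.

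Finally, $\av{|\chi(s\cdot\sigma)|^2}_\ell=\E\,\hat\eta((w-w')s)$ for independent copies $w,w'$ of the weight. Since $\Prob(|w-w'|\ge c)>0$ for some $c>0$, \eqref{cramer} follows.
\end{proof}

By induction on the layer, the first assertion has the following consequence. For almost every value of the parameters outside $\omega$, and for every $\omega$, each $z_i^{(\ell)}$ lies in $\operatorname{supp}\nu_\ell$. In particular, hidden coordinates that are not live vanish identically.

\subsection{Proof of Proposition~\ref{layer}}

We use induction on $\ell$, for all admissible $A,R,B,p,f$ at once. Under (H2) or (H3) we also prove that, for every live coordinate, every $a\in\R$ and every $A\geq1$,
\begin{equation}\label{ball}
\Prob\big(|z_{i;\alpha}^{(\ell+1)}-a|\le n^{-A}\big)=O(n^{-A}).
\end{equation}
The same bound in the first layer is immediate from the Gaussian component. Write $y_j=\sigma(z_j^{(\ell)})$, $F=F_\ell$ and $d=\dim F$, and again let $\chi$ be the characteristic function of $w^{(\ell+1)}$. All constants $c,C>0$ are deterministic.

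\paragraph{Step 1: part (a).}
Given $\mathcal F_{\ell-1}$, the empirical average of $f$ is an i.i.d.\ average, so it equals $\mu_\ell(f)+O_*(n^{-1/2})$. For $\ell=1$ we have $\mu_1=\nu_1$. For $\ell\geq2$, parts (a) and (c) for the preceding layer and the smoothness of $P_\ell$ give $\mu_\ell(f)=\av f_\ell+O_*(n^{-1/2})$.

If $\ell=1$, or under (H2) or (H3), all $y_j$ lie in $F$ almost surely. Otherwise, the set $\{z:\sigma(z)\notin F\}$ is null for $\nu_\ell$, and hence for every $P_\ell(h_{\ell-1},M)$. Part (b) for the preceding layer, where $\varepsilon=0$, gives $\Prob(y_j\notin F)=O(n^{-A})$ for every $A$. A union bound proves (a).

In particular $(M^{(\ell)})^\flat=M^{(\ell)}$ w.o.p. If $d=0$, then w.o.p.\ $\mu_{\ell+1}=\nu_{\ell+1}=P_{\ell+1}$, which gives (b). Assume $d\ge1$ in Steps 2--5.

\paragraph{Step 2: frames.}
Choose a basis of $F$ inside the support of the law of $\sigma(z)$, $z\sim\nu_\ell$. Surround its elements by small disjoint balls. Apply (a) to bump functions on these balls. W.o.p.\ the indices then contain $2q$ disjoint $d$-tuples, with $q\ge cn$, each having one $y_j$ in each ball. We call these tuples \emph{frames}. If the balls are small enough, every frame $I$ satisfies
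\begin{equation}\label{frame}
c|s|\le\max_{j\in I}|s\cdot y_j|\le C|s|\qquad(s\in F).
\end{equation}
Also, w.o.p., $\max_j|y_j|\le n^{1/10}$, $n_\ell^{-1}\sum_j|y_j|^{R+1}\le C$, and $M_2^{(\ell)}\ge cI$ on $F$. We work on these events.

Let $\rho$ be the conditional law of $h_\ell\sum_jw_{1j}^{(\ell+1)}y_j$ given $\mathcal F_\ell$. It lives on $F$, and
\[
\hat\rho(t)=\prod_j\chi(h_\ell\,t\cdot y_j).
\]
Let $Q$ be the measure on $F$ given by \eqref{EDGE} with $C_b=0$ and $M=M^{(\ell)}$. Convolution with the law of $b_1^{(\ell+1)}\one$ takes $\rho$ to $\mu_{\ell+1}$ and $Q$ to $P_{\ell+1}(h_\ell,M^{(\ell)})$.

\paragraph{Step 3: low frequencies.}
For $t\in F$ with $|t|\le n^{1/10}$, every argument of $\chi$ is at most $n^{-3/10}$ in absolute value. Taylor's theorem for $\log\chi$ gives
\[
\log\hat\rho(t)=-\frac{\lambda_2}2t^\top M_2^{(\ell)}t+\sum_{r=3}^R\frac{\lambda_rh_\ell^{r-2}}{r!}M_r^{(\ell)}\cdot(it)^{\otimes r}+O(h_\ell^{R-1}|t|^{R+1}).
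\]
The last two terms are $o(1)$. Regard the sum over $r$ as a polynomial in $h_\ell$ with $M^{(\ell)}$ fixed. Its $j$-th derivative on $[0,h_\ell]$ is $O(|t|^{j+2})$. Expanding its exponential to degree $R-2$ yields
\begin{equation}\label{low}
|\hat\rho(t)-\hat Q(t)|\le Ch_\ell^{R-1}(1+|t|)^{3R}e^{-c|t|^2}\qquad(|t|\le n^{1/10}).
\end{equation}
Call a quantity \emph{negligible} if it is $O(n^{-a})$ for every $a$. The $L^2$ norm of $\hat Q$ on $|t|>n^{1/10}$ is negligible.

\paragraph{Step 4: high frequencies.}
We construct, w.o.p., a positive measure $\rho'\le\rho*g_\varepsilon$ such that both the missing mass and the $L^2$ norm of $\hat\rho'$ on $\{t\in F:|t|>n^{1/10}\}$ are negligible.

\emph{Under (H1).} Write the law of the weight as $\theta\gamma+(1-\theta)\gamma'$, where $\theta\in(0,1)$, $\gamma$ and $\gamma'$ are probability measures, and $\gamma$ has a bounded density. Realize this mixture by independent coins. For $a\le q$, let $\rho_a$ be the part of $\rho$ on which frame $I_a$ is the first frame whose coins all select $\gamma$. Put $\rho'=\sum_{a\le q}\rho_a$. The missing mass is $(1-\theta^d)^q$.

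The absolutely continuous component gives $|\chi(u)|\le e^{-c\min(u^2,1)}$ for all $u$. Using this and \eqref{frame} on the last $q$ frames, we get
\[
|\hat\rho_a(t)|\le e^{-c\min(|t|^2,n)}\prod_{j\in I_a}|\hat\gamma(h_\ell\,t\cdot y_j)| .
\]
By Plancherel's theorem and \eqref{frame}, the product has $L^2(F)$ norm $O(n^{d/4})$. Summing over $a$ proves the claim.

\emph{Under (H2) or (H3).} Take $\rho'=\rho*g_\varepsilon$. On $|t|>n^{B+1}$, the factor $\hat g_\varepsilon(t)=e^{-\varepsilon^2|t|^2/2}$ has negligible $L^2$ norm. Near the origin $|\chi(u)|\le e^{-cu^2}$, so the frames give $|\hat\rho(t)|\le e^{-c|t|^2}$ for $h_\ell|t|\le c_0$, with some $c_0>0$. It remains to show that w.o.p.
\begin{equation}\label{RELAY}\tag{RELAY}
\prod_j|\chi(s\cdot y_j)|\le e^{-cn}\qquad\text{for all }s\in F\text{ with }c_0\le|s|\le n^{B+1}.
\end{equation}

Put $f_s(z)=|\chi(s\cdot\sigma(z))|^2\in[0,1]$. By \eqref{cramer}, $\av{f_s}_\ell\le1-4\theta$ on this range, for some $\theta>0$. For $\ell\ge2$, use (b) for the preceding layer with the finer blur $\varepsilon'=n^{-B-3}$. Together with (a) for that layer, it gives
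\[
\|\mu_\ell*g_{\varepsilon'}-\nu_\ell\|_0=O_*(n^{-1/2}).
\]
The function $\chi$ is Lipschitz, and $\sigma$ is locally Lipschitz with constants of polynomial growth. So for some fixed $p'$, simultaneously for all $|s|\le n^{B+1}$,
\[
|\mu_\ell(f_s)-(\mu_\ell*g_{\varepsilon'})(f_s)|\le C|s|\varepsilon'\|\mu_\ell\|_{p'}\le Cn^{-2}\|\mu_\ell\|_{p'} .
\]
Hence, on an $\mathcal F_{\ell-1}$-measurable event of overwhelming probability, $\mu_\ell(f_s)\le1-3\theta$ on the whole range. For $\ell=1$ this holds because $\mu_1=\nu_1$.

Given $\mathcal F_{\ell-1}$ in this event, Hoeffding's inequality shows that for each fixed $s$ in the range, $n_\ell^{-1}\sum_jf_s(z_j^{(\ell)})\le1-2\theta$ except with probability $e^{-cn}$. Apply this on a $1/n$-net of the range, which has polynomially many points. The average is $Cn^{1/10}$-Lipschitz in $s$, so w.o.p.\ it is at most $1-\theta$ throughout. The inequality of arithmetic and geometric means gives $\prod_j|\chi(s\cdot y_j)|^2\le(1-\theta)^{n_\ell}$. This proves \eqref{RELAY}.

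\paragraph{Step 5: part (b).}
By \eqref{low}, Step 4 and Plancherel's theorem, $\rho'-Q*g_\varepsilon$ has a density on $F$ with $L^2$ norm $O(n^{-(R-1)/2})$. Its $L^1$ norm on the ball of radius $n$ is therefore $O(n^{(d-R+1)/2})=O(n^{-2A})$.

Each moment of $\rho*g_\varepsilon$ is bounded, by the Marcinkiewicz--Zygmund inequality, and so is each moment of $|Q*g_\varepsilon|$. Their mass outside the ball is thus negligible. Also $\|Q*g_\varepsilon-Q\|_0=O(\varepsilon)=O(n^{-2A})$, because the gradient of the density of $Q$ is bounded in $L^1(F)$. After convolving with the bias, we have w.o.p.
\[
\|\mu_{\ell+1}*g_\varepsilon-P_{\ell+1}(h_\ell,M^{(\ell)})\|_0\le Cn^{-2A}.
\]
Both measures are $O_*(1)$ in $\|\cdot\|_{2p}$. The inequality $\|\cdot\|_p^2\le\|\cdot\|_0\|\cdot\|_{2p}$ gives (b).

\paragraph{Step 6: part (c).}
Under (H1), (c) follows from (b). Otherwise put $z=z_1^{(\ell+1)}$, and let $\xi$ be an independent standard Gaussian on $F$. A live coordinate has a uniformly bounded marginal density under $|P_{\ell+1}(h_\ell,M)|$. Part (b) with $B=2A+1$ gives
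\[
\Prob(|z_\alpha-a|\le n^{-A})\le\Prob(|z_\alpha+\varepsilon\xi_\alpha-a|\le2n^{-A})+\Prob(|\xi|>n)=O(n^{-A}).
\]
This is \eqref{ball}, for every $A$.

Now let $B$ be arbitrary, and let $\mathcal K$ be the event that some live $z_\alpha$ is within $\varepsilon|\xi|$ of a kink. The blur does not move the other coordinates, so
\[
|f(z+\varepsilon\xi)-f(z)|\le C(1+|z|+|\xi|)^C(\varepsilon+1_{\mathcal K}).
\]
By \eqref{ball}, $\Prob(\mathcal K)=O(n^{1-B})$. The conditional Jensen inequality and H\"older's inequality give, for each $r\geq1$,
\[
\|(\mu_{\ell+1}*g_\varepsilon)(f)-\mu_{\ell+1}(f)\|_{L^r}=O\big(n^{-(B-1)/(2r)}\big).
\]
Choose $B\ge2Ar+1$ and apply (b). Statement (c) does not involve $B$, so this proves it in every $L^r$ and completes the induction.\qed

\section{Removing the blur}\label{appblur}

We prove Proposition~\ref{blur}. By the interpolation inequality in Step 5, it suffices to take $p=0$. We may assume $E_L\ne\{0\}$ and $A\geq1$. With the other parameters fixed, write $Z=\Phi(\omega)\in E_L^k$.

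\subsection{The tangent kernel has full rank}

Compute gradients in $\omega$ by the chain rule, with our convention for $\sigma'$. They are the true gradients whenever no live hidden preactivation is at a kink. Let $\Gamma^{(\ell)}_{ii'}$ be the $N\times N$ matrix with entries $\nabla z^{(\ell)}_{i;\alpha}\cdot\nabla z^{(\ell)}_{i';\alpha'}$. It is the part of the neural tangent kernel~\cite{JGH} that belongs to $\omega$. With $\Delta_j=\Delta(z_j^{(\ell)})$, we have $\Gamma^{(1)}_{ii'}=\delta_{ii'}\Theta^{(1)}$ and
\begin{equation}\label{ntk}
\Gamma^{(\ell+1)}_{ii'}=\delta_{ii'}C_b^{(\ell+1)}\one\one^\top+\frac1{n_\ell}\sum_{j,j'}w^{(\ell+1)}_{ij}w^{(\ell+1)}_{i'j'}\,\Delta_j\Gamma^{(\ell)}_{jj'}\Delta_{j'} .
\end{equation}
Define
\[
\Theta^{(\ell+1)}=C_b^{(\ell+1)}\one\one^\top+\lambda_2^{(\ell+1)}\av{\Delta\Theta^{(\ell)}\Delta}_\ell .
\]
Suppose $\Theta^{(\ell)}$ has range $E_\ell$. A vector is in the kernel of $\av{\Delta\Theta^{(\ell)}\Delta}_\ell$ exactly when it is orthogonal to $\Delta(z)E_\ell$ for almost every $z$. By continuity this then holds for every $z\in\Omega_\ell$. By \eqref{SPAN}, the matrix has range $F_\ell$. Inductively, $\Theta^{(\ell)}$ has range $E_\ell$ for all $\ell\le L$.

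We claim that $\Gamma^{(\ell)}_{ii'}=\delta_{ii'}\Theta^{(\ell)}+O_*(n^{-1/2})$, uniformly in $i,i'$. Assume this in layer $\ell$. Given $\mathcal F_\ell$, each entry of the sum in \eqref{ntk} is a quadratic form in independent weights. Its $O(n)$ coefficients with $j=j'$ are $O_*(n^{-1})$, and its $O(n^2)$ other coefficients are $O_*(n^{-3/2})$. Their squares sum to $O_*(n^{-1})$. By \eqref{whittle}, the form is within $O_*(n^{-1/2})$ of its conditional mean
\[
\delta_{ii'}\lambda_2^{(\ell+1)}\frac1{n_\ell}\sum_j\Delta_j\Gamma^{(\ell)}_{jj}\Delta_j .
\]
The induction hypothesis and Proposition~\ref{layer}(a), applied to $\Delta\Theta^{(\ell)}\Delta$, prove the claim in layer $\ell+1$. Consequently the block matrix $\Gamma=(\Gamma^{(L)}_{ii'})_{i,i'\le k}$ satisfies $\Gamma\ge cI$ on $E_L^k$ w.o.p.

\subsection{A small Gaussian inside the output}

W.o.p.\ all weights and all entries of $\omega$ are at most $n$ in absolute value. Induction over the layers then gives a constant $C_0$ with the following properties. On the unit ball around $\omega$, every preactivation is bounded by $n^{C_0}$ and is $n^{C_0}$-Lipschitz. Its Hessian is bounded by $n^{C_0}$ on any open subset of the ball where no live hidden preactivation meets a kink.

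By \eqref{ball} and a union bound, with probability $1-O(n^{-A})$ all live hidden preactivations are farther than $n^{-A-1}$ from the kinks. So there is an event $\mathcal G$ of probability $1-O(n^{-A})$ on which $\Phi$ is $C^2$ in the ball of radius $n^{-A-1-C_0}$ around $\omega$, its Hessian there is $O(n^{C_0})$, and $\Gamma=D\Phi(\omega)D\Phi(\omega)^\top\ge cI$ on $E_L^k$.

Put $\delta=n^{-A-C_0-3}$. Let $\xi$ be an independent copy of $\omega$, and let $Z'=\Phi(\omega+\delta\xi)$. Translating a standard Gaussian by $v$ changes its law by at most $|v|$ in total variation. Hence
\[
\|\law(Z')-\law(Z)\|_0\le\delta\,\E|\xi|=O(n^{-A}).
\]

Condition on network parameters in $\mathcal G$, and regard $\Gamma$ as an operator on $E_L^k$. The map $\mathcal O=D\Phi(\omega)^\top\Gamma^{-1/2}$ is an isometry onto the orthogonal complement of $\ker D\Phi(\omega)$. Write $\xi=\mathcal O\tau+\xi^\perp$, where $\tau$ is standard Gaussian on $E_L^k$ and independent of $\xi^\perp\in\ker D\Phi(\omega)$. W.o.p.\ $|\tau|\le n$ and $|\xi^\perp|\le n$. Fix such a $\xi^\perp$. On the ball $|\tau|\le n$, Taylor's theorem gives
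\[
\delta^{-1}\Gamma^{-1/2}(Z'-Z)=\tau+r(\tau),\qquad |r|\le Cn^{-A-1},\quad\|Dr\|\le Cn^{-A-2}.
\]
The map $\tau\mapsto\tau+r(\tau)$ is injective on this ball. Let $\phi$ be the standard Gaussian density on $E_L^k$. The image of $\phi$ restricted to the ball has, at the point $\tau+r(\tau)$, the density
\[
\frac{\phi(\tau)}{\det(I+Dr(\tau))}=\big(1+O(n^{-A})\big)\,\phi(\tau+r(\tau)).
\]
Its total mass is one up to a negligible error. It is therefore within $O(n^{-A})$ of the standard Gaussian in total variation.

It follows that $\law(Z)$ is within $O(n^{-A})$ of the mixture $\E[1_{\mathcal G}\,\mathcal N(Z,\delta^2\Gamma)]$. Each component has covariance at least $c\delta^2I$ on $E_L^k$. Convolution with $g_\varepsilon^{\otimes k}$, which lives on $F_{L-1}^k\subseteq E_L^k$, changes it by $O(\varepsilon/\delta)$. Since convolution contracts total variation, every $B\ge2A+C_0+3$ gives the required bound.\qed

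\section{Counting powers}\label{appcum}

We prove Theorem~\ref{main}(ii). We first show by induction on $\ell$, for all $R$ and $q$ at once, that
\begin{equation}\label{mom}
\text{joint cumulants of order $q$ of the entries of $M^{(\ell)}$ are }O(n^{1-q}).
\end{equation}
For $\ell=1$ this holds because $M^{(1)}$ is an i.i.d.\ average.

For $\ell\ge2$, apply \eqref{total} with $\mathcal F=\mathcal F_{\ell-1}$. The conditional cumulant of a block $I$ is $n_\ell^{1-|I|}$ times a cumulant of $Y$ under $\mu_\ell$. Apply Proposition~\ref{layer}(c) with $A=q$ and a sufficiently long list $M^{(\ell-1)}$. It shows that the latter cumulant is, up to $O_*(n^{-q})$, a smooth function of $M^{(\ell-1)}$ that is bounded together with its derivatives. By Lemma~\ref{delta} and the induction hypothesis, a partition with $s$ blocks contributes $O(n^{s-q}\,n^{1-s})=O(n^{1-q})$. This proves \eqref{mom}.

Now apply \eqref{total} to $\kappa_m$ with $\mathcal F=\mathcal F_{L-1}$. A block contributes only if it has at least two elements and they all belong to one neuron. Its conditional cumulant is then given by \eqref{condcum}. By \eqref{mom}, a partition with $s$ blocks contributes
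\[
O\big(n^{-(m-2s)/2}\,n^{1-s}\big)=O(n^{1-m/2}).
\]
This completes the proof of Theorem~\ref{main}.\qed

\end{document}
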